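# A Jacobi Theorem for the Distributed Optimal Control of the 2D Cahn–Hilliard–Oberbeck–Boussinesq System

Claude

*Autonomous unpublished manuscript*

**Abstract.**
We study second order conditions for the two-dimensional Cahn–Hilliard–Oberbeck–Boussinesq system with localized, box-constrained controls and a Tikhonov-regularized tracking cost. For all finite energy data and all tracking weights, positivity of the Hessian on the critical cone of a stationary control is equivalent to quadratic growth. Our main result replaces positivity by nonnegativity. Suppose that, near some interior time $t_0$, the bounds are inactive in a connected open set where both controls act. Suppose also that this set is the whole domain, or that the order parameter at time $t_0$ is not constant there along the level curves of a nonconstant harmonic function. Then the first and second order necessary conditions alone imply quadratic growth, up to an arbitrarily small multiple of the squared deviation of the state at time $t_0$. In particular, the sufficient condition holds automatically on $(t_0,T)$. For global solutions, the estimate holds on the entire admissible set.

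**2020 Mathematics Subject Classification.**
49K20, 35B60, 35Q93, 76D55

**Keywords.**
Cahn–Hilliard equation, Oberbeck–Boussinesq system, second order conditions, conjugate points, unique continuation, Carleman estimates.

## 1. Introduction

Diffuse interface models describe a binary fluid by an order parameter that varies continuously between the two phases. When heat transfer is included, the order parameter $\phi$, the chemical potential $\mu$, the velocity $\boldsymbol u$ and the temperature $\theta$ interact through convection, capillarity, buoyancy and latent heat. The resulting control problems are nonconvex. Their local analysis usually starts from a coercivity assumption on the Hessian at an unknown solution. This paper examines how much of that assumption already follows from optimality.

We consider the problem of Peralta [19]. Let $I=(0,T)$, and let $\Omega\subset\mathbb R^2$ be a bounded connected open set that is of class $C^2$ or a convex polygon. The state equation is

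$$
\begin{cases}
\partial_t\phi+\boldsymbol u\cdot\nabla\phi-m\Delta\mu=0,\qquad \mu=-\alpha\Delta\phi+f(\phi)+l_{\rm c}\theta,\\
\partial_t\boldsymbol u+(\boldsymbol u\cdot\nabla)\boldsymbol u-\nu\Delta\boldsymbol u+\nabla p=\mathcal K(\mu-l_{\rm c}\theta)\nabla\phi+\ell(\phi,\theta)\boldsymbol g+\chi_{\omega_{\rm f}}\boldsymbol y,\qquad \operatorname{div}\boldsymbol u=0,\\
\partial_t(\theta-l_{\rm h}\phi)+\boldsymbol u\cdot\nabla(\theta-l_{\rm h}\phi)-\kappa\Delta\theta=\boldsymbol g\cdot\boldsymbol u+\chi_{\omega_{\rm h}}z
\end{cases}\tag{1.1}
$$

in $I\times\Omega$, with initial value $U_0=(\phi_0,\boldsymbol u_0,\theta_0)$. On the boundary, $\partial_{\boldsymbol n}\phi=\partial_{\boldsymbol n}\Delta\phi=\partial_{\boldsymbol n}\theta=0$ and $\boldsymbol u=0$. Here $f(\phi)=\phi^3-\phi$, $\ell(\phi,\theta)=\alpha_1+\alpha_2\phi+\alpha_3\theta$ and $\boldsymbol g\in\mathbb R^2$. The constants $m,\alpha,\nu,\kappa,\mathcal K,l_{\rm c},l_{\rm h}$ are positive, and $\omega_{\rm f},\omega_{\rm h}\subset\Omega$ are nonempty and open.

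The control $q=(q_1,q_2,q_3)=(\boldsymbol y,z)$ lies in $Q=L^2(I\times\omega_{\rm f})^2\times L^2(I\times\omega_{\rm h})$, and its state is denoted by $U_q=(\phi,\boldsymbol u,\theta)$. Given constants $-\infty\le a_i<b_i\le\infty$ and $\gamma=\operatorname{diag}(\gamma_{\rm f},\gamma_{\rm f},\gamma_{\rm h})$ with $\gamma_{\rm f},\gamma_{\rm h}>0$, the problem is

$$
\min_{q\in Q_{\rm ad}}j(q):=G(U_q)+\tfrac12(\gamma q,q)_Q,\qquad Q_{\rm ad}=\{q\in Q:a_i\le q_i\le b_i\text{ a.e.},\ i=1,2,3\}.\tag{1.2}
$$

With $\|\cdot\|$ the norm of $L^2(\Omega)$, the tracking functional is given by

$$
\begin{aligned}
2G={}&\int_0^T\alpha_{\rm o}\|\phi-\phi_d\|^2+\delta_{\rm o}\|\nabla\phi-\boldsymbol\psi_d\|^2+\alpha_{\rm c}\|\mu-\mu_d\|^2+\delta_{\rm c}\|\nabla\mu-\boldsymbol\xi_d\|^2\,dt\\
&+\int_0^T\alpha_{\rm f}\|\boldsymbol u-\boldsymbol u_d\|^2+\delta_{\rm f}\|\nabla\times\boldsymbol u\|^2+\alpha_{\rm h}\|\theta-\theta_d\|^2+\delta_{\rm h}\|\nabla\theta-\boldsymbol\zeta_d\|^2\,dt\\
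&+\beta_{\rm o}\|\phi(T)-\phi_T\|^2+\omega_{\rm o}\|\nabla\phi(T)-\boldsymbol\psi_T\|^2+\beta_{\rm f}\|\boldsymbol u(T)-\boldsymbol u_T\|^2+\beta_{\rm h}\|\theta(T)-\theta_T\|^2 .
\end{aligned}
$$

The following finite energy assumption is in force throughout.

**(A)** *The weights in $G$ are nonnegative, all targets are square integrable, $\phi_0\in H^1(\Omega)$, $\theta_0\in L^2(\Omega)$, and $\boldsymbol u_0\in L^2(\Omega)^2$ is solenoidal with zero normal trace.*

A control $q^\star\in Q_{\rm ad}$ is *stationary* if $Dj(q^\star)(q-q^\star)\ge0$ for all $q\in Q_{\rm ad}$. Its critical cone $\mathcal C$ consists of the $h\in Q$ such that, almost everywhere, $h_i\ge0$ where $q_i^\star=a_i$, $h_i\le0$ where $q_i^\star=b_i$, and $h_i=0$ where $(\nabla j(q^\star))_i\ne0$. By [19, Theorems 6.3 and 6.5], local solutions are stationary and satisfy

$$
D^2j(q^\star)(h,h)\ge0\quad\text{for all }h\in\mathcal C.\tag{1.3}
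$$

Conversely, [19, Theorem 6.6] gives quadratic growth near a stationary control if, for some $\delta>0$,

$$
D^2j(q^\star)(h,h)\ge\delta\|h\|_Q^2\quad\text{for all }h\in\mathcal C.\tag{1.4}
$$

That theorem also requires either initial data in $H^2\times H^1\times H^1$ with the boundary conditions, or $\omega_{\rm o}=\delta_{\rm c}=\delta_{\rm f}=\delta_{\rm h}=\beta_{\rm f}=\beta_{\rm h}=0$.

Second order conditions are also available for the viscous version of (1.1) with measure-valued controls [20], the nonlocal Cahn–Hilliard–Navier–Stokes system [3], and the Boussinesq system [12, 15]. Strict positivity is a hypothesis in such results. It has been verified for semilinear parabolic problems with small data [16], and quantitative criteria for elliptic problems are given in [11].

We first remove the extra requirement of [19, Theorem 6.6] (Theorem 6.1). This uses the standard technique of Legendre forms [4, 8]; see also [9] for neighborhoods defined through the state.

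The main result, Theorem 6.4, replaces (1.4) by (1.3). It requires a *regular time* $t_0\in I$ (Definition 5.4). Near such a time, the bounds are inactive in a connected open set $\omega\subset\omega_{\rm f}\cap\omega_{\rm h}$. In addition, either $\omega=\Omega$, or $\phi^\star(t_0)$ is not constant along the level curves of a nonconstant harmonic function in $\omega$. The set $\omega$ may be arbitrarily small, and one strict local extremum of $\phi^\star(t_0)$ in $\omega$ ensures the second requirement.

If $q^\star$ is stationary, satisfies (1.3), and has a regular time $t_0$, then for every $\lambda>0$ there is $\sigma>0$ such that

$$
j(q)+\lambda\|U_q(t_0)-U_{q^\star}(t_0)\|^2\ge j(q^\star)+\sigma\|q-q^\star\|_Q^2\tag{1.5}
$$

for all admissible $q$ whose state is close to $U_{q^\star}$ in $L^2(I\times\Omega)$. If $q^\star$ is a global solution, then (1.5) holds on all of $Q_{\rm ad}$. Consequently, (1.4) holds for the problem restarted at any $s\in[t_0,T)$, and no other globally optimal trajectory meets that of a global solution at a regular time. No smallness of the data is needed. Examples show that (1.3) does not imply (1.5) if $\lambda=0$, or if the inactivity of the bounds is dropped. We do not know whether the condition on level curves is necessary.

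This is an analogue of Jacobi's theorem that minimizers have no interior conjugate points; see [6] for finite-dimensional control. The closest result for partial differential equations known to us is due to Briani and Cardaliaguet [5, Proposition 3.2 and Theorem 4.3]. They prove that minimizers in potential mean field games are unique and stable after the initial time, and we follow their overall strategy. Their control is unconstrained and acts on the whole torus, so the gradient of the adjoint state can be read off from it. Here the controls are localized and constrained, and none acts on the Cahn–Hilliard equation.

We therefore need two unique continuation properties. The first, in time, adapts the method of Lions and Malgrange [18], which was used for forward-backward systems in [5, 7]. Our coupling is of top order and only square integrable in time. The second, in space, concerns an adjoint system that couples a fourth order equation with heat and Stokes equations. For the separate equations see [10, 14, 21], and for recent Carleman estimates for other Cahn–Hilliard systems see [1, 2].

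Section 2 collects auxiliary facts. Section 3 writes (1.1) with a self-adjoint principal part, and Section 4 treats the linearized and adjoint systems. Unique continuation is proved in Section 5. The optimality conditions and the examples are in Section 6.

## 2. Preliminaries

Let $X=L^2(\Omega)$, with inner product $(\cdot,\cdot)$, and let $Y=H^1(\Omega)$. Let $\boldsymbol H\subset X^2$ be the space of solenoidal fields with zero normal trace, and $\boldsymbol V=\boldsymbol H\cap H_0^1(\Omega)^2$. We write $A_N=-\Delta$ for the Neumann Laplacian, $\Lambda=1+A_N$, and $Y^k=D(\Lambda^{k/2})$. For planar vectors, $a\times b=a_1b_2-a_2b_1$. We set $I_\epsilon=(\epsilon,T)$ for $0<\epsilon<T$, and $c$ denotes a generic constant.

On our domains, $Y^2$ and the domain of the Stokes operator embed into $H^2$; see [19, Section 2]. Moreover, for some $r>2$, the Neumann problem with data in $L^r$ has its solutions in $W^{2,r}$ [13, Sections 2.4 and 4.4]. Hence

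$$
Y^3\subset W^{2,r}(\Omega)\subset C^1(\overline\Omega),\qquad Y^3\subset H^3_{\rm loc}(\Omega).\tag{2.1}
$$

**Lemma 2.1.** *The space $Y^2$ is an algebra. For $a,b\in Y^3$ and $\boldsymbol w\in\boldsymbol V$,*

$$
\|ab\|_{Y^3}\le c(\|a\|_{Y^2}\|b\|_{Y^3}+\|a\|_{Y^3}\|b\|_{Y^2}),\qquad \|\boldsymbol w\cdot\nabla a\|_Y\le c\|\boldsymbol w\|_{\boldsymbol V}\|a\|_{Y^3}.
$$

*Proof.* The space $H^2$ is an algebra, and products preserve the Neumann condition. Up to exchanging $a$ and $b$, the terms of $\nabla\Delta(ab)$ are $a\nabla\Delta b$, $\Delta b\,\nabla a$ and $(\nabla^2a)\nabla b$. Estimate them in $L^\infty\cdot L^2$, $L^4\cdot L^4$ and $L^2\cdot L^\infty$, respectively. The second inequality follows from (2.1) and $Y\subset L^{2r/(r-2)}$. □

**Definition 2.2.** Let $\omega$ be open and connected. A function $\phi\in C^1(\omega)$ is *layered* in $\omega$ if $\nabla\eta\times\nabla\phi=0$ in $\omega$ for some nonconstant harmonic function $\eta$ on $\omega$. A continuous function $\phi$ has a *droplet* in $\omega$ if $\max_{\overline D}\phi>\max_{\partial D}\phi$ for some disc $D\Subset\omega$, or if this holds for $-\phi$.

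**Lemma 2.3.** *A layered function has no droplet. If it belongs to $H^3_{\rm loc}(\omega)$, then*

$$
|\nabla\phi|^2\,\nabla\phi\times\nabla\Delta\phi=\Delta\phi\,\nabla\phi\times\nabla|\nabla\phi|^2\quad\text{a.e. in }\omega.\tag{2.2}
$$

*Proof.* Suppose that the set $K$ of maximum points of $\phi$ in $\overline D$ lies in $D$. Write $\eta=\operatorname{Re}F$ with $F$ holomorphic in $D$, and let $x_0$ maximize $\operatorname{Im}F$ over $K$. Near $x_0$ we have $F=F(x_0)+\Psi^k$, where $\Psi$ is conformal and $\Psi(x_0)=0$.

On the arc $s\mapsto\Psi^{-1}(se^{i\pi/(2k)})$, with $s>0$ small, $\eta$ is constant and $\nabla\eta\ne0$. Thus $\phi$ is constant on the arc, which therefore lies in $K$. But $\operatorname{Im}F$ increases strictly along it, a contradiction. The same argument applies to $-\phi$.

Away from the isolated critical points of $\eta$, we have $\phi=g(\eta)$ locally. Then $|\nabla\phi|^2=g'(\eta)^2|\nabla\eta|^2$ and $\Delta\phi=g''(\eta)|\nabla\eta|^2$, and (2.2) follows by substitution. □

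Identity (2.2) is Lamé's classical condition for isothermal families of curves.

## 3. Analysis of the State Equation

**3.1. A self-adjoint formulation.** Let $\mathbb H=Y\times\boldsymbol H\times X$ and $\mathbb V=Y^3\times\boldsymbol V\times Y$. For $W=(\psi,\boldsymbol w,\zeta)$ and $P=(p_1,\boldsymbol p_2,p_3)$, set

$$
(W,P)_{\mathbb H}=\alpha(\psi,p_1)_Y+(\boldsymbol w,\boldsymbol p_2)+\frac{l_{\rm c}}{l_{\rm h}}(\zeta,p_3),\qquad
RP=(\varphi,\boldsymbol v,\vartheta):=\Big(\alpha\Lambda p_1+l_{\rm c}p_3,\ \boldsymbol p_2,\ \frac{l_{\rm c}}{l_{\rm h}}p_3\Big).
$$

The map $R$ is an isomorphism from $\mathbb V$ onto $Y\times\boldsymbol V\times Y$, and from $\mathbb H$ onto $Y^*\times\boldsymbol H\times X$. Moreover,

$$
(W,P)_{\mathbb H}=\langle\varphi-l_{\rm h}\vartheta,\psi\rangle+(\boldsymbol v,\boldsymbol w)+(\vartheta,\zeta).\tag{3.1}
$$

With $\mathbb H$ as pivot space, $\mathbb V^*=Y^*\times\boldsymbol V^*\times Y^*$. For an interval $J$, let

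$$
\mathbb W(J)=L^2(J;\mathbb V)\cap H^1(J;\mathbb V^*)\subset C(\overline J;\mathbb H).
$$

We write $\mathbb W=\mathbb W(I)$ and $\mathbb W_0=\{W\in\mathbb W:W(0)=0\}$. The embedding $\mathbb W\subset L^2(I;\mathbb H)$ is compact by the Aubin–Lions lemma.

The form

$$
\langle\mathbb AW,P\rangle=m(\alpha\Lambda\psi+l_{\rm c}\zeta,\varphi)_Y+\nu(\nabla\boldsymbol w,\nabla\boldsymbol v)+\kappa(\zeta,\vartheta)_Y
$$

is a weighted inner product of $RW$ and $RP$ in $Y\times\boldsymbol V\times Y$. Hence $\mathbb A$ is positive and self-adjoint in $\mathbb H$, with compact inverse. We use the norms $\|\mathbb A^{1/2}\cdot\|_{\mathbb H}$ on $\mathbb V$ and $\|\mathbb A^{-1/2}\cdot\|_{\mathbb H}$ on $\mathbb V^*$.

For $U=(\phi,\boldsymbol u,\theta)$, define $\langle N(U),P\rangle=(N_1,\varphi)+(\boldsymbol N_2,\boldsymbol v)+(N_3,\vartheta)$, where

$$
\begin{aligned}
N_1&=\boldsymbol u\cdot\nabla\phi+mA_N(f(\phi)-\alpha\phi)-m(\alpha\Lambda\phi+l_{\rm c}\theta),\\
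\boldsymbol N_2&=(\boldsymbol u\cdot\nabla)\boldsymbol u+\mathcal K\alpha\Delta\phi\nabla\phi-\ell(\phi,\theta)\boldsymbol g,\\
N_3&=\boldsymbol u\cdot\nabla(\theta-l_{\rm h}\phi)-\boldsymbol g\cdot\boldsymbol u-\kappa\theta .
\end{aligned}
$$

Then $N:\mathbb V\to\mathbb V^*$ is a continuous cubic polynomial. Define the bounded operator $\mathcal B:L^2(\omega_{\rm f})^2\times L^2(\omega_{\rm h})\to\mathbb H$ by $\mathcal B^*P=(\boldsymbol v|_{\omega_{\rm f}},\vartheta|_{\omega_{\rm h}})$.

Test the three evolution equations of (1.1) with $\varphi,\boldsymbol v,\vartheta$ and add them. Since $f(\phi)\nabla\phi$ is a gradient, the weak formulation of [19] is equivalent to

$$
U'+\mathbb AU+N(U)=\mathcal Bq,\qquad U(0)=U_0.\tag{3.2}
$$

In this notation, the results that we take from [19] read as follows.

**Theorem 3.1** ([19, Theorems 3.2, 3.4, 4.6, Corollary 4.3, Lemmas 4.5, 4.8]).

(a) *For each $q\in Q$, (3.2) has a unique solution $U_q\in\mathbb W$. The map $q\mapsto U_q$ is $C^\infty$ and weakly sequentially continuous.*

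(b) *The maps $U\mapsto N(U)$ and $U\mapsto f(\phi)$ are continuous polynomials from $\mathbb W$ into $L^2(I;\mathbb V^*)$ and $L^2(I;Y)$, respectively.*

(c) *The map $W\mapsto W'+\mathbb AW+DN(U_q)W$ is an isomorphism from $\mathbb W_0$ onto $L^2(I;\mathbb V^*)$.*

(d) *If $U_0\in Y^2\times\boldsymbol V\times Y$, then $\phi\in L^\infty(I;Y^2)$ and $\boldsymbol u,\theta\in L^\infty(I;H^1)\cap L^2(I;H^2)$.*

**3.2. Regularity for positive times.** The mapping properties of $R$ give

$$
\|N(U)\|_{\mathbb H}\le c(\|N_1\|_Y+\|\boldsymbol N_2\|+\|N_3\|),
$$

and likewise for the derivative. Lemma 2.1, (2.1) and $Y\subset L^4$ then yield

$$
\|DN(U)W\|_{\mathbb H}\le c\big(1+\|U\|_{\mathbb V}^2+\|\boldsymbol u\|_{W^{1,4}}+\|\theta\|_{W^{1,4}}\big)\|W\|_{\mathbb V}.\tag{3.3}
$$

Every $W\in\mathbb W$ satisfies $W(t)\in\mathbb V$ for almost all $t$. Maximal regularity for self-adjoint operators [17], applied from such a time, gives

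$$
W'+\mathbb AW\in L^2(I_\epsilon;\mathbb H)\text{ for all }\epsilon\quad\Longrightarrow\quad W\in C((0,T];\mathbb V).\tag{3.4}
$$

**Lemma 3.2.** *For every $q\in Q$, we have $U_q\in C((0,T];\mathbb V)$. If $q\in L^\infty(I_\epsilon;L^2)$ for all $\epsilon$, then $\boldsymbol u,\theta\in L^\infty(I_\epsilon;W^{1,4})$ for all $\epsilon$.*

*Proof.* Restart the equation at a time $t<\epsilon$ with $U_q(t)\in\mathbb V$. This gives the conclusions of Theorem 3.1(d) on $I_\epsilon$. Since $\phi\in L^2(I;Y^3)$, Lemma 2.1 shows that $N(U_q)\in L^2(I_\epsilon;\mathbb H)$. The first claim follows from (3.4).

Put $e=\theta-l_{\rm h}\phi$, so that

$$
\partial_te+\kappa\Lambda e=-\boldsymbol u\cdot\nabla e+\kappa l_{\rm h}\Delta\phi+\kappa e+\boldsymbol g\cdot\boldsymbol u+\chi_{\omega_{\rm h}}z .
$$

We have $\|\boldsymbol u\cdot\nabla e\|\le\|\boldsymbol u\|_{L^6}\|\nabla e\|_{L^3}\le c\|\boldsymbol u\|_{H^1}\|e\|_{H^1}^{2/3}\|e\|_{H^2}^{1/3}$. Thus the right-hand side lies in $L^6(I_{\epsilon/2};L^2)$. The same holds for the right-hand side $\chi_{\omega_{\rm f}}\boldsymbol y-\boldsymbol N_2$ of the Stokes equation for $\boldsymbol u$.

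Both semigroups map $L^2$ into $H^k$ with norm at most $ct^{-k/2}$ for $k=1,2$. By the Gagliardo–Nirenberg inequality, they map $L^2$ into $W^{1,4}$ with norm at most $ct^{-3/4}$. As $t^{-3/4}\in L^{6/5}(I)$, Duhamel's formula proves the second claim. □

## 4. The Linearized and Adjoint Systems

Fix $q\in Q$, and let $U=U_q$ and $\mathbb L(t)=\mathbb A+DN(U(t))$. Explicitly,

$$
\begin{aligned}
\langle\mathbb LW,P\rangle={}&m\big(\nabla(-\alpha\Delta\psi+f'(\phi)\psi+l_{\rm c}\zeta),\nabla\varphi\big)+\nu(\nabla\boldsymbol w,\nabla\boldsymbol v)+\kappa(\nabla\zeta,\nabla\vartheta)\\
&+(\boldsymbol u\cdot\nabla\psi+\boldsymbol w\cdot\nabla\phi,\varphi-l_{\rm h}\vartheta)+(\boldsymbol u\cdot\nabla\zeta+\boldsymbol w\cdot\nabla\theta-\boldsymbol g\cdot\boldsymbol w,\vartheta)\\
&+\big((\boldsymbol u\cdot\nabla)\boldsymbol w+(\boldsymbol w\cdot\nabla)\boldsymbol u+\mathcal K\alpha(\Delta\psi\nabla\phi+\Delta\phi\nabla\psi)-(\alpha_2\psi+\alpha_3\zeta)\boldsymbol g,\boldsymbol v\big).
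\end{aligned}\tag{4.1}
$$

The derivative $W_h\in\mathbb W_0$ of the state in the direction $h$ solves $W_h'+\mathbb LW_h=\mathcal Bh$. Conservation of mass corresponds to the element $E=R^{-1}(1,\boldsymbol 0,0)$, which satisfies

$$
\mathbb L^*E=0,\qquad\mathcal B^*E=0.\tag{4.2}
$$

By Theorem 3.1(c), each $\mathcal F\in\mathbb W_0^*$ determines a unique $P\in L^2(I;\mathbb V)$ with

$$
\int_0^T\langle W'+\mathbb LW,P\rangle\,dt=\mathcal F(W)\quad\text{for all }W\in\mathbb W_0.\tag{4.3}
$$

Suppose that $\mathcal F(W)=\int_0^T\langle F,W\rangle\,dt$ for $W\in C_c^\infty(I;\mathbb V)$, where $F\in L^2(I_\epsilon;\mathbb V^*)$ for all $\epsilon$. By Lemma 3.2, $\mathbb L$ is bounded in $\mathcal L(\mathbb V,\mathbb V^*)$ on $I_\epsilon$. Hence

$$
-P'+\mathbb L^*P=F,\qquad P\in\mathbb W(I_\epsilon)\text{ for all }\epsilon.\tag{4.4}
$$

**4.1. The first derivative.** Write

$$
G(U)=\frac12\int_0^T\|C(U)-d\|_{\mathcal Y}^2\,dt+\frac12\|C_TU(T)-d_T\|_{\mathcal Y_T}^2,
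$$

where $\mathcal Y$ and $\mathcal Y_T$ are products of copies of $X$, and $d\in L^2(I;\mathcal Y)$. The map $C_T$ is linear and bounded on $\mathbb H$. The map $C:\mathbb V\to\mathcal Y$ is a continuous polynomial whose only nonlinear entries come from $f(\phi)$ and $\nabla f(\phi)$.

The *adjoint state* $P_q$ is the solution of (4.3) with $\mathcal F=DG(U)$. It satisfies (4.4) with

$$
F=\mathcal G(t,U):=DC(U)^*(C(U)-d(t)).
$$

Thus the loss of time regularity of the adjoint state in [19, Theorem 5.3] can occur only at $t=0$. Taking $W=W_h$ in (4.3) gives $\nabla j(q)=\gamma q+\mathcal B^*P_q$. Therefore $q$ is stationary if and only if

$$
q=\operatorname{Proj}_{Q_{\rm ad}}(-\gamma^{-1}\mathcal B^*P_q),\tag{4.5}
$$

where the projection acts pointwise.

**Lemma 4.1.** *Let $q$ be stationary. For all $\epsilon$, we have $\boldsymbol u,\theta\in L^\infty(I_\epsilon;W^{1,4})$, and $DN(U)$ is essentially bounded in $\mathcal L(\mathbb V,\mathbb H)$ on $I_\epsilon$. Moreover, $W_h\in C((0,T];\mathbb V)$ for all $h\in Q$.*

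*Proof.* By (4.4) and (4.5), $q\in L^\infty(I_\epsilon;L^2)$. Apply Lemma 3.2, (3.3) and (3.4). □

**4.2. The second derivative.** Differentiating (3.2) twice and using (4.3), we obtain

$$
D^2j(q)(h,k)=(\gamma h,k)_Q+\mathfrak b(W_h,W_k),\tag{4.6}
$$

where

$$
\begin{aligned}
\mathfrak b(W,\widetilde W)&=\int_0^T(DC(U)W,DC(U)\widetilde W)_{\mathcal Y}\,dt+(C_TW(T),C_T\widetilde W(T))_{\mathcal Y_T}+\mathfrak r(W,\widetilde W),\\
\mathfrak r(W,\widetilde W)&=\int_0^T(C(U)-d,D^2C(U)(W,\widetilde W))_{\mathcal Y}-\langle D^2N(U)(W,\widetilde W),P_q\rangle\,dt .
\end{aligned}
$$

Both forms are bounded on $\mathbb W$ by Theorem 3.1(b).

**Lemma 4.2.** *The map $W\mapsto\mathfrak r(W,W)$ is weakly sequentially continuous on $\mathbb W$. Hence $h\mapsto\mathfrak b(W_h,W_h)$ is weakly sequentially lower semicontinuous on $Q$.*

*Proof.* By bilinearity, it suffices to consider $W_k\rightharpoonup0$. Then $W_k\to0$ in $L^2(I;\mathbb H)$. With $RP_q=(\varphi,\boldsymbol v,\vartheta)$ and a fixed functional $\mathcal R\in L^2(I;Y)^*$, we have

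$$
\mathfrak r(W,W)=\mathcal R(\phi\psi^2)-2\int_0^T(\boldsymbol w\cdot\nabla\psi,\varphi-l_{\rm h}\vartheta)+((\boldsymbol w\cdot\nabla)\boldsymbol w+\mathcal K\alpha\Delta\psi\nabla\psi,\boldsymbol v)+(\boldsymbol w\cdot\nabla\zeta,\vartheta)\,dt .
$$

The sequence $\phi\psi_k^2$ is bounded in $L^2(I;Y)$ and tends to zero in $L^1(I\times\Omega)$. It therefore tends weakly to zero in $L^2(I;Y)$.

The quadratic expressions in the integral are bounded in $L^2(I;Y^*)$ or $L^2(I;\boldsymbol V^*)$, and they also tend to zero in $L^1(I\times\Omega)$. Bounded test functions are dense in $L^2(I;Y)$ and $L^2(I;\boldsymbol V)$, so the integral tends to zero. Finally, $\mathfrak b-\mathfrak r$ is a nonnegative bounded form. □

## 5. Unique Continuation

**5.1. Continuation in time.**

**Lemma 5.1.** *Let $J$ be a bounded interval, $n\in L^2(J)$, and $W,P\in\mathbb W(J)$ with $W\in L^\infty(J;\mathbb V)$. Suppose that*

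$$
\|W'+\mathbb AW\|_{\mathbb H}+\|P'-\mathbb AP\|_{\mathbb V^*}\le n(t)(\|W\|_{\mathbb V}+\|P\|_{\mathbb H})\quad\text{a.e. in }J.
$$

*If $(W,P)$ vanishes at one point of $\overline J$, then it vanishes identically.*

*Proof.* In $\mathbb H\times\mathbb H$, put $Z=(W,\mathbb A^{-1/2}P)$ and $L=\operatorname{diag}(\mathbb A,-\mathbb A)$. After enlarging $n$, we have $n\ge1$ and

$$
\|Z'+LZ\|\le n\,\||L|^{1/2}Z\|,
$$

with right-hand side in $L^2(J)$. Time reversal replaces $L$ by $-L$. It therefore suffices to show that $Z(t_1)=0$ implies $Z=0$ on $[t_1,t_2]$ whenever $\int_{t_1}^{t_2}n^2\,dt\le1/8$.

Fix $t_3\in(t_1,t_2)$ and a smooth function $\chi$ with $\chi=1$ on $[t_1,t_3]$ and $\chi(t_2)=0$. For $\tau>0$, set

$$
g(t)=\int_{t_1}^t\exp\Big(-8\int_{t_1}^sn^2\Big)ds,\qquad k=\tau g',\qquad S=\chi e^{-\tau g}Z .
$$

Then $k>0$, $k'=-8n^2k$, and

$$
F:=S'+(L+k)S=e^{-\tau g}\big(\chi(Z'+LZ)+\chi'Z\big).
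$$

Expand in an orthonormal eigenbasis of $L$ with eigenvalues $e_i$. Each coefficient $S_i$ lies in $H_0^1(t_1,t_2)$, and integration by parts gives

$$
\int_{t_1}^{t_2}F_i^2\,dt=\int_{t_1}^{t_2}(S_i')^2+(e_i+k)^2S_i^2+8n^2kS_i^2\,dt .
$$

The integrand on the right dominates the absolute value of $(|e_i+k|S_i^2)'$. Hence $\sup_t|e_i+k|S_i^2\le\int F_i^2\,dt$. Since $|e_i|\le|e_i+k|+k$, we obtain

$$
\int n^2|e_i|S_i^2\,dt\le\Big(\frac18+\frac18\Big)\int F_i^2\,dt .
$$

Summing over $i$ gives

$$
\|n|L|^{1/2}S\|_{L^2}\le\tfrac12\|F\|_{L^2}\le\tfrac12\|n|L|^{1/2}S\|_{L^2}+ce^{-\tau g(t_3)},
$$

with $c$ independent of $\tau$. Absorb the first term on the right and let $\tau\to\infty$. As $g$ is strictly increasing, $Z=0$ on $[t_1,t_3)$. Now let $t_3\uparrow t_2$. □

**5.2. Local Carleman estimates.** The following scalar estimates are of known type; compare [14, 21]. We prove them because we need one weight for three operators. Given $\varrho>0$, let

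$$
\beta=1+\frac{112}{\varrho},\qquad\Phi_0(x)=x_1+\beta x_1^2-\frac{|x|^2}{\varrho},\qquad 0<\delta\le\frac1{8\beta}.
$$

In the disc $B_\delta$ centered at the origin, $|\nabla\Phi_0|\le2$ and $\partial_1\Phi_0\ge1/2$. Let $\Phi(t,x)=\Phi_0(x)-k(t)$, where $k$ is smooth with bounded derivative. With $\nabla$ acting in $x$ only, define

$$
\|\eta\|_\tau=\|e^{\tau\Phi}\eta\|_{L^2(\mathbb R\times B_\delta)},\qquad[\eta]=\tau^{3/2}\|\eta\|_\tau+\tau^{1/2}\|\nabla\eta\|_\tau+\tau^{-1/2}\|\nabla^2\eta\|_\tau .
$$

**Lemma 5.2.** *Let $c_0>0$. There is $c>0$ such that, for all large $\tau$ and all $\eta\in C_c^\infty(\mathbb R\times B_\delta)$,*

$$
[\eta]\le c\|\Delta\eta\|_\tau,\qquad[\eta]\le c\|(\partial_t+c_0\Delta)\eta\|_\tau,\qquad[\Delta\eta]\le c\|(-\partial_t+c_0\Delta^2)\eta\|_\tau,\tag{5.1}
$$

$$
\tau^{3/2}[\eta]\le c[\Delta\eta],\qquad\|a\nabla\eta\|_\tau\le c\|a\|_{L^\infty_tL^4_x}[\eta]\quad\text{for all }a\in L^\infty_tL^4_x .\tag{5.2}
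$$

*Proof.* Step 1. *An elliptic estimate with a parameter.* Let $\xi\in\mathbb C$ satisfy $|\operatorname{Re}\xi|\le|\operatorname{Im}\xi|$, and let $\eta\in C_c^\infty(B_\delta;\mathbb C)$. We claim that, uniformly in $\xi$,

$$
\sum_{i=0}^2\tau^{3/2-i}\|e^{\tau\Phi_0}\nabla^i\eta\|\le cM,\qquad M:=\|e^{\tau\Phi_0}(\Delta-\xi)\eta\|.\tag{5.3}
$$

With $w=e^{\tau\Phi_0}\eta$, we have $M=\|T_1w+T_2w\|$, where

$$
T_1=\Delta+\tau^2|\nabla\Phi_0|^2-\operatorname{Re}\xi,\qquad T_2=-2\tau\nabla\Phi_0\cdot\nabla-\tau\Delta\Phi_0-i\operatorname{Im}\xi .
$$

The operator $T_1$ is symmetric and $T_2$ is antisymmetric. The Hessian of $\Phi_0$ is the constant matrix $\operatorname{diag}(2\beta-2/\varrho,-2/\varrho)$. Computing the commutator gives

$$
\begin{aligned}
2\operatorname{Re}(T_1w,T_2w)&=4\tau\int\nabla^2\Phi_0(\nabla w,\nabla\overline w)\,dx+4\tau^3\int\nabla^2\Phi_0(\nabla\Phi_0,\nabla\Phi_0)|w|^2\,dx\\
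&\ge-\frac{8\tau}{\varrho}\|\nabla w\|^2+\Big(2\beta-\frac{32}{\varrho}\Big)\tau^3\|w\|^2 .
\end{aligned}
$$

Put $M_1=\|T_1w\|+\|T_2w\|$. The imaginary part of $(T_2w,w)$ yields

$$
|\operatorname{Re}\xi|\,\|w\|\le|\operatorname{Im}\xi|\,\|w\|\le\|T_2w\|+4\tau\|\nabla w\|.\tag{5.4}
$$

Expanding $(T_1w,w)$ and using (5.4), we find

$$
\|\nabla w\|^2\le M_1\|w\|+4\tau^2\|w\|^2+4\tau\|\nabla w\|\|w\|,
$$

and hence $\|\nabla w\|^2\le2M_1\|w\|+24\tau^2\|w\|^2$. By the choice of $\beta$, for $\tau\ge256/\varrho^2$,

$$
M^2\ge\tfrac12M_1^2-\frac{16\tau}{\varrho}M_1\|w\|+2\tau^3\|w\|^2\ge\tfrac14M_1^2+\tau^3\|w\|^2 .
$$

For $\tau\ge1$, it follows that $\tau\|\nabla w\|^2\le cM^2$. Then (5.4) and the definition of $T_1$ give $\|\nabla^2w\|=\|\Delta w\|\le c\tau^{1/2}M$. Returning to $\eta$ proves (5.3).

Step 2. *The parabolic estimates.* The case $\xi=0$ gives the first estimates in (5.1) and (5.2). For the other two in (5.1), suppose first that $k=0$, and take the Fourier transform in time with dual variable $s$. The second estimate is then (5.3) with $\xi=-is/c_0$, followed by Plancherel's theorem.

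For the third estimate, choose $\xi^2=is/c_0$. Then $|\operatorname{Re}\xi|=|\operatorname{Im}\xi|$ and

$$
-is+c_0\Delta^2=c_0(\Delta-\xi)(\Delta+\xi).
$$

Apply (5.3), with parameter $\pm\xi$, to $(\Delta\pm\xi)\widehat\eta$. The average of these two functions is $\Delta\widehat\eta$, which proves the estimate.

For general $k$, apply these results to $e^{-\tau k}\eta$. The additional term is at most $c\tau\|\eta\|_\tau$ and is absorbed for large $\tau$. Finally, the second estimate in (5.2) follows from Hölder's inequality and $\|w\|_{L^4}^2\le c\|w\|\|\nabla w\|$, applied to $w=e^{\tau\Phi}\nabla\eta$. □

By mollification, the lemma extends to compactly supported functions whose relevant derivatives lie in $L^2$.

**5.3. Continuation in space.** In this subsection, $q$ is stationary and $\mathbb L$ is the operator (4.1) at $U_q=(\phi,\boldsymbol u,\theta)$.

**Theorem 5.3.** *Let $J\Subset I$ be an open interval, and let $\Pi\in\mathbb W(J)$ solve $-\Pi'+\mathbb L^*\Pi=0$. If $R\Pi$ vanishes in $J\times D_0$ for some disc $D_0\subset\Omega$, then $\Pi=0$ on $J$.*

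*Proof.* Step 1. *Local equations.* Write $R\Pi=(\varphi,\boldsymbol v,\vartheta)$ and $\varpi=\partial_1v_2-\partial_2v_1$. Use (3.1) and (4.1) with compactly supported test functions. Testing with $\zeta$ gives

$$
-\partial_t\vartheta-\kappa\Delta\vartheta=\boldsymbol u\cdot\nabla\vartheta+ml_{\rm c}\Delta\varphi+\alpha_3\boldsymbol g\cdot\boldsymbol v.\tag{5.5}
$$

When we test with $\psi$, the capillary term contributes $\mathcal K\alpha(\Delta(\boldsymbol v\cdot\nabla\phi)-\boldsymbol v\cdot\nabla\Delta\phi)$, in which the third derivatives of $\phi$ cancel. Eliminating $\partial_t\vartheta$ by (5.5), we obtain

$$
\begin{aligned}
-\partial_t\varphi+m\alpha\Delta^2\varphi={}&\boldsymbol u\cdot\nabla\varphi+m(f'(\phi)+l_{\rm h}l_{\rm c})\Delta\varphi+\kappa l_{\rm h}\Delta\vartheta+(\alpha_2+l_{\rm h}\alpha_3)\boldsymbol g\cdot\boldsymbol v\\
&-\mathcal K\alpha(\Delta\boldsymbol v\cdot\nabla\phi+2\nabla\boldsymbol v:\nabla^2\phi).
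\end{aligned}\tag{5.6}
$$

Testing with rotated gradients $\boldsymbol w$ gives

$$
\begin{aligned}
-\partial_t\varpi-\nu\Delta\varpi={}&\operatorname{div}(\varpi\boldsymbol u)+\sum_{i=1}^2\nabla u_i\times(\partial_i\boldsymbol v+\nabla v_i)\\
&-\nabla\varphi\times\nabla\phi-\nabla\vartheta\times(\nabla(\theta-l_{\rm h}\phi)-\boldsymbol g).
\end{aligned}\tag{5.7}
$$

Since $\operatorname{div}\boldsymbol v=0$, we also have

$$
\Delta\boldsymbol v=(-\partial_2\varpi,\partial_1\varpi).\tag{5.8}
$$

By (2.1) and Lemmas 3.2 and 4.1, the coefficients $\boldsymbol u,\phi,\nabla\phi$ are bounded. The coefficients $\nabla\boldsymbol u,\nabla\theta,\nabla^2\phi$ lie in $L^\infty(J;L^4_{\rm loc})$.

Step 2. *Interior regularity.* All spaces in this step are local in $J\times\Omega$. We use the following standard fact, obtained by repeated localization and the Fourier transform. If $c_0>0$, $\eta\in L^2_tL^2_x$ and $(-\partial_t+c_0(-\Delta)^k)\eta\in L^2_tH^i_x$, then $\eta\in L^2_tH^{i+2k}_x$.

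Initially $\varphi,\boldsymbol v,\vartheta\in L^2_tH^1_x$. Functions in $W^{1,4}$ are multipliers of $H^{-1}$, and $L^{4/3}\subset H^{-1}$. So the right-hand sides of (5.6) and (5.7) lie in $L^2_tH^{-1}_x$. Hence $\varphi\in L^2_tH^3_x$ and $\varpi\in L^2_tH^1_x$.

Now (5.5) and (5.8) give $\vartheta,\boldsymbol v\in L^2_tH^2_x$. All right-hand sides are then square integrable. Thus $\varphi\in L^2_tH^4_x$ and $\varpi\in L^2_tH^2_x$, and $\partial_t\varphi$, $\partial_t\vartheta$, $\partial_t\varpi$ are square integrable.

Step 3. *Localization.* Let $\Omega_0$ be the largest open subset of $\Omega$ such that $R\Pi=0$ in $J\times\Omega_0$. Suppose that $\Omega_0\ne\Omega$. Since $\Omega$ is connected, some disc $D\subset\Omega_0$ has a boundary point in $\Omega\setminus\Omega_0$. Choose coordinates in which this point is the origin and $D=\{2\varrho x_1>|x|^2\}$.

Take $\Phi_0$ and $\delta$ as in Section 5.2, with $B_\delta\Subset\Omega$. In $B_\delta\setminus D$,

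$$
\Phi_0\le\tfrac32\max(x_1,0)-\frac{|x|^2}{\varrho}\le-\frac{|x|^2}{4\varrho}.
$$

Let $\varepsilon=\delta^2/(32\varrho)$, and fix intervals $J'\Subset J''\Subset J$. Choose $k\ge0$ with $k=0$ on $J'$ and $k=2\varepsilon$ outside $J''$. Choose $\chi\in C_c^\infty(J\times B_\delta)$ equal to one on $J''\times B_{\delta/2}$, and denote multiplication by $\chi$ with a tilde.

The functions $\tilde\varphi,\tilde\vartheta,\tilde\varpi,\tilde{\boldsymbol v}$ satisfy (5.5)–(5.8) up to square integrable remainders that do not depend on $\tau$. These remainders vanish in $J\times D$ and in $J''\times B_{\delta/2}$. They are therefore supported where $\Phi\le-2\varepsilon$.

Step 4. *Absorption.* By (5.8) and Lemma 5.2,

$$
[\tilde{\boldsymbol v}]+\|\Delta\tilde{\boldsymbol v}\|_\tau\le c\big(\tau^{-1/2}[\tilde\varpi]+e^{-2\varepsilon\tau}\big).
$$

Apply Lemma 5.2 to (5.6), (5.5) and (5.7). The terms with coefficients $\nabla^2\phi$, $\nabla\boldsymbol u$ and $\nabla\theta$ are estimated by (5.2). Using the last inequality, we find

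$$
\begin{aligned}
[\Delta\tilde\varphi]&\le c\big(\tau^{-3/2}[\Delta\tilde\varphi]+\tau^{1/2}[\tilde\vartheta]+\tau^{-1/2}[\tilde\varpi]+e^{-2\varepsilon\tau}\big),\\
[\tilde\vartheta]&\le c\big(\tau^{-3/2}[\Delta\tilde\varphi]+\tau^{-1/2}[\tilde\vartheta]+\tau^{-2}[\tilde\varpi]+e^{-2\varepsilon\tau}\big),\\
[\tilde\varpi]&\le c\big(\tau^{-2}[\Delta\tilde\varphi]+[\tilde\vartheta]+\tau^{-1/2}[\tilde\varpi]+e^{-2\varepsilon\tau}\big).
\end{aligned}
$$

Hence $\Sigma=[\Delta\tilde\varphi]+\tau[\tilde\vartheta]+[\tilde\varpi]$ satisfies $\Sigma\le c\tau^{-1/2}\Sigma+c\tau e^{-2\varepsilon\tau}$. For large $\tau$, this gives

$$
\|\tilde\varphi\|_\tau+\|\tilde\vartheta\|_\tau+\|\tilde{\boldsymbol v}\|_\tau\le c\tau e^{-2\varepsilon\tau}.
$$

Letting $\tau\to\infty$ shows that $R\Pi=0$ in $J'\times\{x\in B_{\delta/2}:\Phi_0(x)>-\varepsilon\}$. This neighborhood of the origin does not depend on $J'$. Thus $0\in\Omega_0$, a contradiction. □

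The controls detect only $\boldsymbol v$ and $\vartheta$. Condition (ii) below allows us to recover $\varphi$.

**Definition 5.4.** A time $t_0\in I$ is *regular* for $q$ if there are an open interval $J_0\ni t_0$ and a nonempty connected open set $\omega\subset\omega_{\rm f}\cap\omega_{\rm h}$ such that

(i) $a_i<q_i<b_i$ a.e. in $J_0\times\omega$ for $i=1,2,3$;

(ii) either $\omega=\Omega$, or $\phi(t_0)$ is not layered in $\omega$.

By Lemma 2.3, (ii) holds if $\phi(t_0)$ has a droplet in $\omega$, or if it violates (2.2) on a set of positive measure.

**Theorem 5.5.** *Let $t_0$ be regular for $q$, with associated set $\omega$. Let $W,\Pi\in\mathbb W(I_\epsilon)$ and $n\in L^2(I_\epsilon)$ for all $\epsilon$, with $W\in C((0,T];\mathbb V)$. Suppose that, a.e. in $I$,*

$$
\|W'+\mathbb AW\|_{\mathbb H}\le n(t)(\|W\|_{\mathbb V}+\|\mathcal B^*\Pi\|),\qquad\|-\Pi'+\mathbb L^*\Pi\|_{\mathbb V^*}\le n(t)\|W\|_{\mathbb V}.\tag{5.9}
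$$

*Suppose also that $W=0$ on $J$ and $\mathcal B^*\Pi=0$ in $J\times\omega$, for some open interval $J\Subset I$ with endpoint $t_0$. Then $W=0$ and $\mathcal B^*\Pi=0$ on $I$.*

*Proof.* On $J$, the function $\Pi$ solves the homogeneous adjoint equation. Write $R\Pi=(\varphi,\boldsymbol v,\vartheta)$. We first show that $\Pi(t_0)=c_*E$ for some $c_*\in\mathbb R$.

If $\omega=\Omega$, testing with $(0,\boldsymbol 0,\zeta)$ gives $ml_{\rm c}(\nabla\zeta,\nabla\varphi)=0$ for all $\zeta\in Y$. Hence $\Pi(t)\in\mathbb RE$ for almost all $t\in J$, and the claim follows by continuity.

Otherwise, (5.5), (5.6) and (5.7) reduce in $J\times\omega$ to

$$
\Delta\varphi=0,\qquad\partial_t\varphi+\boldsymbol u\cdot\nabla\varphi=0,\qquad\nabla\varphi\times\nabla\phi=0.
$$

Since $\varphi\in C(\overline J;Y^*)$, the mean value property shows that $\varphi$ and $\nabla\varphi$ are continuous on $\overline J\times\omega$. So are $\boldsymbol u$ and $\nabla\phi$, by Lemmas 3.2 and 4.1. Thus $\varphi$ is $C^1$, and the first and third equations persist at $t=t_0$. As $\phi(t_0)$ is not layered, $\varphi(t_0)$ equals a constant $c_*$ in $\omega$.

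Fix a disc $D_0\Subset\omega$. Shorten $J$, keeping the endpoint $t_0$, so that $|J|\,\|\boldsymbol u\|_{L^\infty(J\times\Omega)}<\operatorname{dist}(D_0,\partial\omega)$. By Peano's theorem, each point of $J\times D_0$ is joined to $\{t_0\}\times\omega$ by an integral curve of $\boldsymbol u$ that stays in $\omega$. The function $\varphi$ is constant on these curves, so $\varphi=c_*$ in $J\times D_0$. By (4.2), Theorem 5.3 applies to $\Pi-c_*E$, and the claim follows.

The pair $(W,\Pi-c_*E)$ now vanishes at $t_0$. By (4.2) and (5.9), it satisfies the inequality of Lemma 5.1 on each $I_\epsilon$. Here we use that $DN(U)^*$ is bounded in $\mathcal L(\mathbb H,\mathbb V^*)$ on $I_\epsilon$, by Lemma 4.1. Therefore $W=0$ and $\Pi=c_*E$ on $I$. □

## 6. Analysis of the Optimal Control Problem

Throughout this section, $q^\star$ is stationary with critical cone $\mathcal C$. We write $U^\star=U_{q^\star}$ and $\mathcal H=D^2j(q^\star)$. The objects $\mathbb L$, $W_h$ and $\mathfrak b$ are taken at $q^\star$. For $\lambda\ge0$ and $t_0\in I$, put

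$$
j_\lambda(q)=j(q)+\lambda\|U_q(t_0)-U^\star(t_0)\|^2,\qquad\mathcal H_\lambda(h)=\mathcal H(h,h)+2\lambda\|W_h(t_0)\|^2 .
$$

At $q^\star$, the functional $j_\lambda$ has the same value and gradient as $j$, and its Hessian is $\mathcal H_\lambda$. By Theorem 3.1, $q_k\rightharpoonup q$ implies weak convergence of the states in $\mathbb W$ and of the chemical potentials in $L^2(I;Y)$. Hence $q\mapsto G(U_q)$ and $j_\lambda$ are weakly sequentially lower semicontinuous.

**6.1. Second order conditions for finite energy data.** The case $\lambda=0$ of the next theorem contains [19, Theorem 6.6] and needs only (A).

**Theorem 6.1.** *For $\lambda\ge0$ and $t_0\in I$, the following are equivalent.*

(i) *$\mathcal H_\lambda(h)>0$ for all $h\in\mathcal C\setminus\{0\}$.*

(ii) *There is $\delta>0$ such that $\mathcal H_\lambda(h)\ge\delta\|h\|_Q^2$ for all $h\in\mathcal C$.*

(iii) *There are $\sigma,\varepsilon>0$ such that $j_\lambda(q)\ge j(q^\star)+\sigma\|q-q^\star\|_Q^2$ for all $q\in Q_{\rm ad}$ with $\|U_q-U^\star\|_{L^2(I\times\Omega)}<\varepsilon$.*

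*Proof.* Clearly (ii) implies (i). Assume (iii) and let $h\in\mathcal C$. The directions

$$
h_k=k\big(\operatorname{Proj}_{Q_{\rm ad}}(q^\star+h/k)-q^\star\big)
$$

are feasible, lie in $\mathcal C$, and converge to $h$ by dominated convergence. Since $Dj(q^\star)h_k=0$, Taylor's formula along $q^\star+sh_k$ gives $\mathcal H_\lambda(h_k)\ge2\sigma\|h_k\|_Q^2$. Letting $k\to\infty$ proves (ii).

Now assume (i) and suppose that (iii) fails. Then there are $q_k\in Q_{\rm ad}$ such that $U_{q_k}\to U^\star$ in $L^2(I\times\Omega)$ and

$$
j_\lambda(q_k)<j(q^\star)+\rho_k^2/k,\qquad\rho_k:=\|q_k-q^\star\|_Q>0.\tag{6.1}
$$

Step 1. *Convergence of the controls.* The Tikhonov term shows that $(q_k)$ is bounded. Along a subsequence, $q_k\rightharpoonup q\in Q_{\rm ad}$ with $U_q=U^\star$. By (3.2), $\mathcal B(q-q^\star)=0$. Stationarity then gives $(\gamma q^\star,q-q^\star)_Q\ge0$. Moreover,

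$$
\tfrac12(\gamma(q_k-q^\star),q_k-q^\star)_Q\le\rho_k^2/k+G(U^\star)-G(U_{q_k})-(\gamma q^\star,q_k-q^\star)_Q .
$$

The right-hand side has nonpositive upper limit, so $\rho_k\to0$.

Step 2. *The limit direction.* Along a further subsequence, $h_k=(q_k-q^\star)/\rho_k\rightharpoonup h$. Taylor's formula and (6.1) give

$$
\rho_k^{-1}Dj(q^\star)h_k+\tfrac12\mathcal H_\lambda(h_k)\le o(1).
$$

As $Dj(q^\star)h_k\ge0$, we obtain $Dj(q^\star)h=0$ and $\limsup\mathcal H_\lambda(h_k)\le0$.

The sign conditions in the definition of $\mathcal C$ pass to the weak limit. They imply $(\nabla j(q^\star))_ih_i\ge0$ a.e., so these products vanish and $h\in\mathcal C$. Lemma 4.2 gives $\mathcal H_\lambda(h)\le0$, and hence $h=0$ by (i). But then (4.6) and Lemma 4.2 give $\liminf\mathcal H_\lambda(h_k)\ge\min(\gamma_{\rm f},\gamma_{\rm h})>0$, a contradiction. □

**6.2. Quadratic growth from the necessary conditions.** We first show that a regular time is not conjugate to the initial time.

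**Lemma 6.2.** *Assume (1.3), and let $t_0$ be regular for $q^\star$. If $h\in\mathcal C$, $\mathcal H(h,h)=0$ and $W_h(t_0)=0$, then $h=0$.*

*Proof.* Step 1. *Splitting at $t_0$.* The directions $h^-=\chi_{(0,t_0)}h$ and $h^+=\chi_{(t_0,T)}h$ belong to $\mathcal C$. Since $W_h(t_0)=0$, their linearized states are $\chi_{(0,t_0)}W_h$ and $\chi_{(t_0,T]}W_h$. Thus $\mathcal H(h^-,h^+)=0$ by (4.6), and (1.3) forces $\mathcal H(h^\pm,h^\pm)=0$.

It suffices to treat $h^-$ and $h^+$ separately. We may therefore assume that $h$ and $W_h$ vanish on an open interval $J\Subset J_0\cap I$ with endpoint $t_0$.

Step 2. *The Jacobi system.* Let $\Pi$ solve (4.3) with $\mathcal F=\mathfrak b(W_h,\cdot)$. Then

$$
\mathcal H(h,k)=(\gamma h+\mathcal B^*\Pi,k)_Q\quad\text{for all }k\in Q.
$$

On $C_c^\infty(I;\mathbb V)$, the functional $\mathcal F$ has a density $F$. Since $C$ and $N$ are polynomials and $U^\star$ is bounded in $\mathbb V$ on $I_\epsilon$,

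$$
\|F(t)\|_{\mathbb V^*}\le c_\epsilon\big(1+\|d(t)\|_{\mathcal Y}+\|P_{q^\star}(t)\|_{\mathbb V}\big)\|W_h(t)\|_{\mathbb V}\quad\text{on }I_\epsilon .
$$

By Lemma 4.1, $F\in L^2(I_\epsilon;\mathbb V^*)$. So (4.4) applies and gives the second inequality in (5.9).

Step 3. *Use of the necessary condition.* By (1.3), $h$ minimizes $k\mapsto\mathcal H(k,k)$ over the convex cone $\mathcal C$. Therefore

$$
(\gamma h+\mathcal B^*\Pi,k-h)_Q\ge0\quad\text{for all }k\in\mathcal C.\tag{6.2}
$$

Take $k=(1\pm\chi_A)h$ with $A\subset I$ measurable. This gives $(\gamma h(t)+\mathcal B^*\Pi(t),h(t))=0$ for almost all $t$, and hence

$$
\|h(t)\|\le c\|\mathcal B^*\Pi(t)\|.\tag{6.3}
$$

Together with Lemma 4.1, this gives the first inequality in (5.9).

The bounds are inactive in $J\times\omega$, so $\nabla j(q^\star)$ vanishes there. Every direction supported in $J\times\omega$ therefore belongs to $\mathcal C$. Since $h=0$ on $J$, (6.2) yields $\mathcal B^*\Pi=0$ in $J\times\omega$. Theorem 5.5 and (6.3) now show that $h=0$. □

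The nonlinear counterpart is a non-crossing property.

**Lemma 6.3.** *Let $q^\star$ and $q$ be global solutions of (1.2), and let $t_0$ be regular for $q^\star$. If $U_q(t_0)=U^\star(t_0)$, then $q=q^\star$.*

*Proof.* Exchange the parts of $q$ and $q^\star$ after $t_0$. This produces two admissible controls whose states are the corresponding concatenations. Their costs add up to $j(q)+j(q^\star)$, so both are global solutions. It suffices to show that each equals $q^\star$. We may therefore assume that $q=q^\star$ and $U_q=U^\star$ on an open interval $J\Subset J_0\cap I$ with endpoint $t_0$.

Put $W=U_q-U^\star$ and $\Pi=P_q-P_{q^\star}$. Then

$$
\begin{aligned}
W'+\mathbb AW&=\mathcal B(q-q^\star)-N(U_q)+N(U^\star),\\
-\Pi'+\mathbb L^*\Pi&=\mathcal G(t,U_q)-\mathcal G(t,U^\star)-(DN(U_q)-DN(U^\star))^*P_q .
\end{aligned}
$$

Both controls satisfy (4.5), so $\|q(t)-q^\star(t)\|\le c\|\mathcal B^*\Pi(t)\|$. By Lemma 4.1 and (3.3), applied along the segment between the two states, the first inequality in (5.9) holds. The second holds on $I_\epsilon$ with $n=c_\epsilon(1+\|d\|_{\mathcal Y}+\|P_q\|_{\mathbb V})$.

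In $J\times\omega$, the two controls agree and the bounds are inactive. Hence $\mathcal B^*\Pi=0$ there. Theorem 5.5 gives $\mathcal B^*\Pi=0$ on $I$, and so $q=q^\star$. □

**Theorem 6.4.** *Assume* (A). *Let $q^\star$ be stationary, let $t_0\in I$ be regular for $q^\star$, and let $\lambda>0$.*

(a) *Suppose that the necessary condition (1.3) holds, as it does at every local solution. Then there are $\sigma,\varepsilon>0$ such that*

$$
j(q)+\lambda\|U_q(t_0)-U^\star(t_0)\|^2\ge j(q^\star)+\sigma\|q-q^\star\|_Q^2\tag{6.4}
$$

*for all $q\in Q_{\rm ad}$ with $\|U_q-U^\star\|_{L^2(I\times\Omega)}<\varepsilon$.*

(b) *If $q^\star$ is a global solution, then there is $\sigma>0$ such that (6.4) holds for all $q\in Q_{\rm ad}$.*

*Proof.* By (1.3) and Lemma 6.2, $\mathcal H_\lambda>0$ on $\mathcal C\setminus\{0\}$. Thus (a) follows from Theorem 6.1.

If (b) fails, there are $q_k\in Q_{\rm ad}$ satisfying (6.1). They are bounded, so $q_k\rightharpoonup q\in Q_{\rm ad}$ along a subsequence, and $j_\lambda(q)\le j(q^\star)$. Hence $q$ is a global solution with $U_q(t_0)=U^\star(t_0)$. Lemma 6.3 gives $q=q^\star$. By compactness, $U_{q_k}\to U^\star$ in $L^2(I\times\Omega)$. Then (6.1) contradicts (a) for large $k$. □

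For $0\le s<T$, let $({\rm P}_s)$ denote problem (1.2) posed on $(s,T)$ with initial state $U^\star(s)$. Let $q_s^\star$ be the restriction of $q^\star$ to $(s,T)$. Up to a constant, the cost of $({\rm P}_s)$ is the restriction of $j$ to controls that equal $q^\star$ on $(0,s)$. Hence $q_s^\star$ is stationary for $({\rm P}_s)$. Its Hessian is the restriction of $\mathcal H$, and its critical cone is $\mathcal C_s=\{h\in\mathcal C:h=0\text{ on }(0,s)\}$.

**Corollary 6.5.** *Let $q^\star$ be stationary.*

(a) *Assume (1.3), and let $t_0$ be regular for $q^\star$. For every $s\in[t_0,T)$, the control $q_s^\star$ satisfies the sufficient condition (1.4) for $({\rm P}_s)$. If $q^\star$ is a global solution, then $q_s^\star$ is the unique global solution of $({\rm P}_s)$, with quadratic growth on the whole admissible set.*

(b) *Assume (1.3) and $Q_{\rm ad}=Q$. Suppose that either $\omega_{\rm f}=\omega_{\rm h}=\Omega$, or $\phi_0$ is continuous and has a droplet in a connected open subset of $\omega_{\rm f}\cap\omega_{\rm h}$. Then the conclusions of* (a) *hold for every $s\in(0,T)$.*

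(c) *Suppose that the regular times of $q^\star$ are dense in $I$. Then there is $s_*\in[0,T]$ such that $q_s^\star$ is not a local solution of $({\rm P}_s)$ for $s<s_*$, and satisfies (1.4) for $({\rm P}_s)$ when $s>s_*$.*

*Proof.* (a) The term with $\lambda$ in (6.4) vanishes if $q=q^\star$ on $(0,s)$. Apply Theorem 6.4, and then Theorem 6.1 to $({\rm P}_s)$.

(b) It suffices to find regular times tending to zero. In the first case, every time is regular. In the second, let $D$ be the disc of the droplet, say for a maximum.

Since $\phi^\star\in C(\overline I;Y)$, we can choose $t_k\downarrow0$ with $\sum_k\|\phi^\star(t_k)-\phi_0\|_Y^2<\infty$. By Fubini's theorem and the one-dimensional Sobolev embedding, $\phi^\star(t_k)\to\phi_0$ uniformly on almost every circle concentric with $D$. After changing the radius slightly, we may assume that $\partial D$ is such a circle.

Convergence in $L^2$ gives $\liminf_k\max_{\overline D}\phi^\star(t_k)\ge\max_{\overline D}\phi_0$. Thus $\phi^\star(t_k)$ has a droplet for large $k$, and $t_k$ is regular by Lemma 2.3.

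(c) Let $s_*$ be the infimum of all $s$ such that $\mathcal H\ge0$ on $\mathcal C_s$, with $s_*=T$ if there is none. For $s<s_*$, the necessary condition for $({\rm P}_s)$ fails. For $s>s_*$, choose $r<s$ with $\mathcal H\ge0$ on $\mathcal C_r$, and a regular time in $(r,s)$. Then apply (a) to $({\rm P}_r)$. □

**6.3. Sharpness.** Neither $\lambda>0$ nor the inactivity of the bounds can be omitted from Theorem 6.4(a).

**Theorem 6.6.** *Let $\omega_{\rm f}=\omega_{\rm h}=\Omega$ and $t_0\in I$. For each of the following statements, there are data satisfying* (A) *and a stationary control satisfying (1.3) for which it holds.*

(a) *$Q_{\rm ad}=Q$, so that every time is regular, but (6.4) with $\lambda=0$ fails for all $\sigma,\varepsilon>0$.*

(b) *The bounds are active, and (6.4) fails for all $\lambda\ge0$ and $\sigma,\varepsilon>0$.*

*Proof.* Step 1. *Choice of the data.* Take $U_0=(1,\boldsymbol 0,0)$ and $\alpha_{\rm o}=\alpha_{\rm f}=\alpha_{\rm h}=1$, with all other weights in $G$ equal to zero. In case (a), let $q^\star=0$ and $\vartheta=0$. In case (b), take lower bounds $(1,1,0)$ and no upper bounds, and let $q^\star=(1,1,0)$ and $\vartheta(t)=\max(t_0-t,0)^2$. Constant forces are gradients, so $U^\star\equiv U_0$ in both cases.

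For $\varphi_1\in C_c^\infty(I\times\Omega)$ and $\beta>0$, put $P=R^{-1}(\beta\varphi_1,\boldsymbol 0,\vartheta)$. By (3.1) and (4.1), $-P'+\mathbb L^*P$ acts on $(\psi,\boldsymbol w,\zeta)$ as the $L^2$ inner product with a square integrable triple. Choose the targets so that this triple equals $U_0-(\phi_d,\boldsymbol u_d,\theta_d)$. Since $P(T)=0$, we have $P=P_{q^\star}$, and (4.5) holds.

In case (a), $\mathcal C=Q$. In case (b), $\mathcal C$ consists of the directions $(\boldsymbol 0,z)$ with $z\ge0$ and $z=0$ on $(0,t_0)$. Writing $W_h=(\psi,\boldsymbol w,\zeta)$, formula (4.6) becomes $\mathcal H(h,h)=K_0(h)-\beta K_1(h)$, where

$$
K_0(h)=(\gamma h,h)_Q+\|W_h\|_{L^2(I\times\Omega)}^2,\qquad K_1(h)=\int_0^T\big(2\boldsymbol w\cdot\nabla\psi+6mA_N(\psi^2),\varphi_1\big)\,dt .
$$

Step 2. *A degenerate direction.* Take $h=(\boldsymbol 0,z)\in\mathcal C$ with $z$ not constant in space. Then $\psi\not\equiv0$. Otherwise the linearized equations would successively give $\nabla\zeta=0$, $\boldsymbol w=0$ and $z=\partial_t\zeta$, contrary to the choice of $z$.

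Since $\psi(t)$ is continuous and has mean zero for almost every $t$,

$$
\big(2\boldsymbol w\cdot\nabla\psi+6mA_N(\psi^2),\psi^2\big)=6m\|\nabla(\psi^2)\|^2>0
$$

on a set of times of positive measure. We can therefore choose $\varphi_1$ with $K_1(h)>0$.

By the proof of Lemma 4.2, $K_1$ is weakly sequentially continuous. It attains a positive maximum on $\{h\in\mathcal C:K_0(h)\le1\}$ at some $h_*$, and $K_0(h_*)=1$. Let $\beta=1/K_1(h_*)$. Then (1.3) holds and $\mathcal H(h_*,h_*)=0$. In case (b), also $W_{h_*}(t_0)=0$. Both statements now follow from Theorem 6.1. □
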